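# IDENTIFICATION AND ADAPTIVE CONTROL OF SMOOTHLY PARAMETRIZED MARKOV CHAINS WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A countable state Markov chain with an unknown parameter is controlled by the law $z_n=\xi(\hat\alpha_n,x_n)$, where $x_n$ is the state and $\hat\alpha_n$ is the maximum likelihood estimate. Borkar and Varaiya obtained consistency and a nearly optimal cost by randomizing this law at every step. We keep their distinguishability assumption and consider stable chains with convex control sets and a smooth finite dimensional parametrization. We impose one of two conditions on the parameter set and the scores, neither of which requires any stationary law to identify the parameter. Then, for almost every continuous $\xi$ in a sense akin to prevalence, the unrandomized law is strongly consistent at all parameter values at once (at all interior values, under the second condition). Under uniform recurrence, any optimal $\xi$ can be altered on a countable set so that the law is consistent and attains exactly the minimum average cost at these values. An example shows that the condition on the parameter set cannot simply be omitted.

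## 1. INTRODUCTION

The system is a controlled Markov chain $\{x_n, n\ge0\}$ with a fixed initial state. Its data are

(i) a finite or countable state space $S=\{1,2,\ldots\}$,

(ii) for each state $i$, a compact convex set $Z(i)$ of controls in a Euclidean space,

(iii) a compact parameter set $A\subset\mathbb R^d$, which contains the true parameter $\alpha_0$,

(iv) transition probabilities $p(i,j;z,\alpha)$, for $z\in Z(i)$ and $\alpha\in A$.

A *control law* chooses $z_n\in Z(x_n)$ measurably with respect to $\mathcal F_n=\sigma(x_0,\ldots,x_n)$. It is *stationary* if $z_n=\zeta(x_n)$ for a fixed map $\zeta$. Assumptions A1–A5 are in force in Sections 2–4.

<u>A1</u> Each $p(i,j;z,\alpha)$ is continuous in $(z,\alpha)$, and is either identically zero or everywhere positive. The pairs $(i,j)$ of the second kind, called *edges*, form a strongly connected graph.

<u>A2</u> For each edge and each $z$, the function $\ln p(i,j;z,\cdot)$ has a $C^1$ extension to a neighborhood of $A$. Its gradient $s(i,j;z,\alpha)$, the *score*, is continuous on $Z(i)\times A$. There is $K\ge1$, independent of $i,j,z$, such that $|s|\le K$ and both $\ln p$ and $s$ are $K$-Lipschitz on $A$.

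<u>A3</u> For every true parameter and every control law,
$$\lim_{J\to\infty}\limsup_n\tfrac1n\#\{m<n: x_m>J\}=0\quad\text{a.s.}$$

<u>A4</u> If $\alpha\ne\beta$, there is a state $i$ such that $p(i,\cdot\,;z,\alpha)\ne p(i,\cdot\,;z,\beta)$ for a dense set of $z\in Z(i)$.

For a stationary law $\zeta$, let $\Sigma(\zeta,\alpha)$ be the span of the scores $s(i,j;\zeta(i),\alpha)$ over all edges.

<u>A5</u> $\Sigma(\zeta,\alpha)\ne\{0\}$ for all $\zeta,\alpha$, and one of the following holds.

(a) $A$ is a compact domain with $C^2$ boundary, and at a boundary point $\alpha$ no $\Sigma(\zeta,\alpha)$ is contained in the normal line. (It suffices that $\dim\Sigma\ge2$ there.) In this case put $A_0=A$.

(b) $A$ is convex with nonempty interior, and $\ln p(i,j;z,\cdot)$ is concave for every edge and every $z$. In this case let $A_0$ be the interior of $A$.

Assumption A3 is automatic for finite $S$. In general it follows from the uniform recurrence assumed by Borkar and Varaiya [3, Lemma 2.11]. A4 is their assumption A6.1. The convexity in (ii), the finite dimension in (iii), A2 and A5 are additional.

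A *control function* is a map $(\alpha,i)\mapsto\xi(\alpha,i)\in Z(i)$. It defines the *adaptive law* $z_n=\xi(\hat\alpha_n,x_n)$, where $\hat\alpha_n$ is the maximum likelihood estimate (MLE). Mandl [1] proved consistency and optimality of this law for finite chains in which any two parameters are distinguished whatever control is used. Without that hypothesis one is led to the closed-loop equation
$$p(i,\cdot\,;\xi(\alpha^*,i),\tilde\alpha)=p(i,\cdot\,;\xi(\alpha^*,i),\alpha_0).\tag{1.1}$$
When $S$ and $A$ are finite, the MLE converges and its limit $\alpha^*=\tilde\alpha$ solves (1.1) [2]. For compact $A$ and continuous $\xi$, Theorem 4.2 of [3] asserts (1.1) for every limit point $\tilde\alpha$ of the MLE and every *frequent* pair $(i,\alpha^*)$. This means that $(x_n,\hat\alpha_n)$ visits each neighborhood of $(i,\alpha^*)$ with positive upper density. (That assertion needs some qualification; see Example 5.2.) Theorems 4.3 and 4.4 of [3] obtain consistency by randomizing every control, and a cost within $\delta$ of the minimum when the optimal law is unique.

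For the unmodified scheme, Sagalovsky [4] treated affine dependence on a scalar parameter, and Kumar [5] showed that the MLE may diverge. The general remedies change the scheme, by randomization [6,7] or by a cost bias in the likelihood [8,9]. The biased schemes attain the minimum average cost. Recent work characterizes the success of unmodified greedy schemes with finitely many actions by partial identifiability conditions [10,11]. Failure with continuous actions is studied in [12] and by Kaji, Kandori and Yamamoto [13]. The latter prove, for Bayesian learning in a two-parameter Gaussian regression, that smooth transversal decision rules fail to learn almost every parameter.

We leave the scheme as it is. There is no bias, no randomization during operation, and no dependence of $\xi$ on time. Under A1–A5 we prove two results.

1. For almost every continuous $\xi$, in the sense of Theorem 4.1, conclusion (1.1) can be replaced by $\hat\alpha_n\to\alpha_0$ a.s. The exceptional set of $\xi$ is the same for all $\alpha_0\in A_0$.
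2. If the chain is also uniformly recurrent, then for each bounded continuous cost a single control function is consistent and exactly optimal at every $\alpha_0\in A_0$. Optimal laws need not be unique (Theorems 4.2 and 4.3).

To our knowledge, neither statement has been obtained for this scheme without an identifiability hypothesis on the closed loop.

For an illustration, take two states, with state 2 always followed by state 1. Let $Z(1)=[0,1]$, let $A$ be a convex body, and let $p(1,2;z,\alpha)$ be the logistic function of $\alpha^1+\alpha^2z+\cdots+\alpha^dz^{d-1}$, where $d\ge2$. All our assumptions hold, although each stationary law reveals only one linear combination of the $d$ parameters. Moreover, for every continuous $\xi$, equation (1.1) has a solution $\alpha^*=\tilde\alpha$ on each small sphere about an interior $\alpha_0$. Indeed, the difference of the two logits changes sign between the points $\alpha_0\pm(r,0,\ldots,0)$. So the false solutions of (1.1) are still present for a typical $\xi$, but the MLE does not settle on them.

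Section 2 gives estimates for visit counts. Section 3 shows that under every control law the MLE takes nearly $\sqrt n$ well separated values, or more, by time $n$. Section 4 converts this motion into information about the parameter and proves the main results. Section 5 contains two examples, and Section 6 discusses limitations.

## 2. RECURRENCE ESTIMATES

Write $\ell_n=\ln^2n$ for $n\ge3$. "Eventually" means almost surely for all sufficiently large $n$. The letters $C,c$ denote positive constants independent of $n$.

We shall repeatedly use the following consequence of the Borel–Cantelli lemma. If for each $n$ we are given polynomially many events of probability at most $e^{-\ell_n}$, then eventually none of them occurs.

<u>Lemma 2.1</u> Let $\{\mathcal G_m\}$ be a filtration, and let $Y_m\in[0,1]$ be $\mathcal G_{m+1}$-measurable. With probability at least $1-e^{-t}$,
$$\sum_{m<k}Y_m\ge\frac12\sum_{m<k}E\{Y_m|\mathcal G_m\}-t\quad\text{for all }k.$$

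<u>Proof</u> Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{m<k}(\frac12E\{Y_m|\mathcal G_m\}-Y_m)$ is a positive supermartingale starting at 1. Apply the maximal inequality. ¤

For an edge $e$, let $\underline p(e)>0$ be the minimum of its probability over $z$ and $\alpha$. For each pair $i,j$ fix a path from $i$ to $j$, of length $l(i,j)$, with $l(i,i)=0$. Let $S_n$ be the largest initial segment of $S$, with at most $n$ elements, such that the path for any $i,j\in S_n$ satisfies
$$l(i,j)\le\ln n,\qquad\prod_{e\text{ on the path}}\frac{\underline p(e)}2\ge\frac1{\ln n}.$$
The sets $S_n$ increase to $S$.

<u>Lemma 2.2</u> Let $i,j\in S_n$ and $l=l(i,j)$. Let $T$ be a random set of times at which the state is $i$, with $\{m\in T\}\in\mathcal F_m$. Outside an event of probability at most $e^{-\ell_n}\ln n$, we have for all $k$
$$\#\{m\in T:m<k\}\le\big(\#\{m\in T:m<k,\ x_{m+l}=j\}+\ln^3n\big)\ln n.$$

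<u>Proof</u> Let $e_1,\ldots,e_l$ be the path. Let $M_r(k)$ count the times $m\in T$, $m<k$, after which the chain follows $e_1,\ldots,e_r$. Lemma 2.1 with $\mathcal G_m=\mathcal F_{m+r}$ gives
$$M_{r+1}(k)\ge\tfrac12\underline p(e_{r+1})M_r(k)-\ell_n.$$
Iterating, $M_l(k)\ge M_0(k)/\ln n-\ln^3n$. ¤

<u>Lemma 2.3</u> Under any control law, eventually every $j\in S_n$ is visited at least $n/\ln^2n$ times before time $n$.

<u>Proof</u> By A3 there is a.s. a finite $J$ such that, for each large $n$, some state $i\le J$ has at least $n/(2J)$ visits before $n$. Apply Lemma 2.2 to all pairs in $S_n$, with $T$ the set of visits to the first state of the pair. Eventually each $j\in S_n$ has at least $n/(2J\ln n)-\ln^3n-\ln n$ visits before $n$. ¤

## 3. LIKELIHOOD RATIOS AND THE MOTION OF THE ESTIMATE

In this section the control law is arbitrary and $\alpha_0\in A_0$. The log-likelihood ratio is
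$$L_n(\alpha)=\sum_{m<n}\ln\frac{p(x_m,x_{m+1};z_m,\alpha)}{p(x_m,x_{m+1};z_m,\alpha_0)}.$$
The MLE $\hat\alpha_n$ maximizes $L_n$ over $A$. Ties are broken by any fixed Borel function of the history $(x_0,z_0,\ldots,z_{n-1},x_n)$. Put
$$h(i,z;\alpha,\beta)=1-\sum_j\sqrt{p(i,j;z,\alpha)\,p(i,j;z,\beta)},\qquad H_n(\alpha,\beta)=\sum_{m<n}h(x_m,z_m;\alpha,\beta).$$

By Scheffé's lemma, $p(i,\cdot\,;z,\alpha)$ is continuous in $(z,\alpha)$ for the norm $\|\cdot\|_1$. Hence $h$ is continuous. It takes values in $[0,1]$, and by A2 it is $K/2$-Lipschitz in each parameter. The Cauchy–Schwarz inequality gives
$$\|p(i,\cdot\,;z,\alpha)-p(i,\cdot\,;z,\beta)\|_1^2\le8h(i,z;\alpha,\beta).\tag{3.1}$$
We also have
$$\sum_jp(i,j;z,\beta)s(i,j;z,\beta)=0.\tag{3.2}$$
For interior $\beta$ this follows by differentiating $\sum_jp=1$, with domination supplied by A2. It extends to the boundary by continuity.

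Fix $1/n$-nets $A_n\subset A$ with $|A_n|\le Cn^d$. The first lemma is a standard Hellinger bound; see [16] for inequalities of this kind.

<u>Lemma 3.1</u> Eventually, for all $m\le n$,
$$0\le L_m(\hat\alpha_m)\le4\ell_n,\qquad H_m(\hat\alpha_m,\alpha_0)\le2\ell_n.$$

<u>Proof</u> For fixed $\beta$, the process $\exp(\frac12L_m(\beta)+H_m(\beta,\alpha_0))$ is a supermartingale, because $1-h\le e^{-h}$. So eventually its logarithm is at most $\ell_n$ for all $m$ and all $\beta\in A_n$. By the Lipschitz bounds, the logarithm is then at most $\ell_n+K\le2\ell_n$ for all $m\le n$ and $\beta\in A$. At $\beta=\hat\alpha_m$ both of its terms are nonnegative. ¤

The next lemma supplies a likelihood equation which remains valid on the boundary of $A$.

<u>Lemma 3.2</u> There are a Lipschitz matrix function $G$ on $A$ with $\|G\|\le1$, a finite set $F\subset S$, and $\sigma>0$, with the following properties.

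(i) $|G(\hat\alpha_m)\nabla L_m(\hat\alpha_m)|\le CL_m(\hat\alpha_m)$ for all $m$.

(ii) For each $\beta\in A$ there is $j=j(\beta)\in F$ such that
$$\sum_kp(j,k;z,\alpha_0)\,|G(\beta)s(j,k;z,\beta)|^2\ge\sigma\quad\text{for all }z\in Z(j).$$

<u>Proof</u> Under A5(a), extend the unit normal of $\partial A$ to a Lipschitz field $\nu$ on $A$ with $|\nu|<1$ in the interior. Put $G=I-\nu\nu^T$. At a maximizer, $\nabla L_m$ is zero or normal to the boundary, so the left side of (i) vanishes.

Under A5(b), put $G=I$, and let $A$ contain the closed ball of radius $r>0$ about $\alpha_0$. For every unit vector $v$, maximality gives $(\alpha_0+rv-\hat\alpha_m)\cdot\nabla L_m(\hat\alpha_m)\le0$. By concavity,
$$r\,v\cdot\nabla L_m(\hat\alpha_m)\le(\hat\alpha_m-\alpha_0)\cdot\nabla L_m(\hat\alpha_m)\le L_m(\hat\alpha_m).$$
This proves (i).

The sum in (ii) is continuous in $(z,\beta)$. Fix $\beta$, and suppose that for every $j$ it vanishes at some control $\zeta(j)$. Then $\Sigma(\zeta,\beta)\subset\ker G(\beta)$, contrary to A5. So for some $j$ its minimum over $Z(j)$ is positive, and remains bounded away from zero near $\beta$. Compactness of $A$ gives $F$ and $\sigma$. ¤

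<u>Theorem 3.1</u> Under A1–A5, for any control law and any $\alpha_0\in A_0$, eventually
$$\#\{m<n:\ x_m=i,\ |\hat\alpha_m-\alpha|\le1/n\}\le\sqrt n\,\ln^5n\quad\text{for all }i\in S_n,\ \alpha\in A.$$

<u>Proof</u> It suffices to bound the count with a center $\beta\in A_n$ and radius $2/n$. Fix $\beta\in A_n$ and $i\in S_n$. Take $n$ so large that $F\subset S_n$, and put
$$j=j(\beta),\qquad X_m=G(\beta)\nabla L_m(\beta),\qquad\Delta_m=X_{m+1}-X_m.$$
Then $X_0=0$ and $|\Delta_m|\le K$.

For $m\le n$, the function $G\nabla L_m$ has Lipschitz constant at most $Cn$. By Lemmas 3.1 and 3.2 there is a constant $C_1$ such that, with $b=C_1\ell_n$, eventually
$$m<n,\ |\hat\alpha_m-\beta|\le2/n\quad\Longrightarrow\quad|X_m|\le b,\quad H_m(\beta,\alpha_0)\le3\ell_n.\tag{3.3}$$
Let $\tau$ be the last time $m<n$ with $|\hat\alpha_m-\beta|\le2/n$. If there is no such time, there is nothing to prove. The probability bounds below are uniform in time, so $\tau$ need not be a stopping time. Eventually they hold for all $\beta\in A_n$ and $i\in S_n$ together.

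We bound the time that $X$ spends near zero by a discrete form of Tanaka's local time argument. The function $\psi(x)=(b^2+|x|^2)^{1/2}$ is convex and 1-Lipschitz. Its Hessian is at least $b^2\psi^{-3}I$, and hence at least $I/(32b)$ on $|x|\le3b$. Once $b\ge K$, Taylor's formula gives
$$\psi(X_{m+1})-\psi(X_m)\ge\nabla\psi(X_m)\cdot\Delta_m+\frac{|\Delta_m|^2}{64b}\mathbf 1(|X_m|\le2b).$$
Summing and using $|X_\tau|\le b$, we obtain
$$\frac1{64b}\sum_{m<\tau}|\Delta_m|^2\mathbf 1(|X_m|\le2b)\le b-\sum_{m<\tau}\nabla\psi(X_m)\cdot\Delta_m.\tag{3.4}$$

Split the last sum into a martingale and its compensator. The martingale has increments bounded by $2K$. By the maximal form of Azuma's inequality, it stays above $-K\sqrt{8n\ell_n}$ up to time $n$, outside an event of probability at most $e^{-\ell_n}$. By (3.1) and (3.2),
$$|E\{\Delta_m|\mathcal F_m\}|\le K\sqrt{8h(x_m,z_m;\beta,\alpha_0)}.$$
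By (3.3) and the Cauchy–Schwarz inequality, the compensator at time $\tau$ therefore has absolute value at most $K\sqrt{24n\ell_n}$. Thus (3.4) yields
$$\sum_{m<\tau}|\Delta_m|^2\mathbf 1(|X_m|\le2b)\le C\sqrt n\ln^3n.$$
Apply Lemma 2.1 to $Y_m=K^{-2}|\Delta_m|^2\mathbf 1(|X_m|\le2b)$, and use Lemma 3.2(ii). This gives
$$\#\{m<\tau:\ x_m=j,\ |X_m|\le2b\}\le C\sqrt n\ln^3n.\tag{3.5}$$

It remains to pass from $j$ to $i$. Let $T=\{m:x_m=i,\ |X_m|\le b\}$ and $l=l(i,j)$. If $m\in T$, then $|X_{m+l}|\le b+K\ln n\le2b$ for large $n$. Lemma 2.2 with $k=\max(\tau-l,0)$, together with (3.5), gives
$$\#\{m\in T:m\le\tau\}\le C\sqrt n\ln^4n.$$
By (3.3), this set contains all the times to be counted. ¤

<u>Definition 3.1</u> Let
$$r_m=\min\{|\hat\alpha_m-\hat\alpha_k|:\ k<m,\ x_k=x_m\},$$
with $r_m=\infty$ on a first visit to a state. The *range* of the estimate at state $i$ is
$$R_i(n)=\sum_{m<n}\min(nr_m,1)\,\mathbf 1(x_m=i,\ r_m\ge n^{-2}).$$

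<u>Corollary 3.1</u> Eventually $R_i(n)\ge\sqrt n/\ln^8n$ for all $i\in S_n$.

<u>Proof</u> Among the visits to $i$ before $n$, mark a maximal family whose estimates are at mutual distance at least $1/n$. By Lemma 2.3 and Theorem 3.1, the number $N$ of marked visits is at least $\sqrt n/\ln^7n$.

Join each visit $m$ with $r_m<1/n$ to an earlier visit attaining $r_m$. This produces a forest, and each root contributes $1/n$ to $\sum\min(r_m,1/n)$, where the sum is over the visits to $i$ before $n$.

Draw the links as segments between the estimates. A tree with $k\ge2$ marked visits has length at least $k/(2n)$, since it must leave each of the disjoint open balls of radius $1/(2n)$ about their estimates. For a tree with at most one marked visit, the contribution of the root suffices. Hence $\sum\min(nr_m,1)\ge N/2$. The terms with $r_m<n^{-2}$ contribute at most 1, so $R_i(n)\ge N/2-1$. ¤

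## 4. ADAPTIVE CONTROL

Let $P^{\xi,\gamma}$ be the distribution of the chain under $z_n=\xi(\hat\alpha_n,x_n)$ when the parameter is $\gamma$.

<u>Definition 4.1</u> A control function $\xi$ is *identifying* if $P^{\xi,\alpha_0}\{\hat\alpha_n\to\alpha_0\}=1$ for every $\alpha_0\in A_0$.

We find such functions by the probabilistic method. Let $\Xi$ be a random control function, drawn once before the chain starts. Let $\bar P^\gamma$ be the joint distribution of $\Xi$ and the chain. In this section
$$\mathcal G_m=\sigma(x_0,z_0,\ldots,z_{m-1},x_m).$$
Thus $\hat\alpha_m$ and $r_m$ are $\mathcal G_m$-measurable, but in general $z_m$ is not.

<u>Definition 4.2</u> $\Xi$ is *probing* if for each $\delta>0$ there is $\theta<1/2$ such that the following holds for all large $n$. To each pair $\alpha,\beta\in A$ with $|\alpha-\beta|\ge\delta$ one can assign a state $i=i(n,\alpha,\beta)\in S_n$ so that, for every $\gamma\in A$,
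$$\sum_{m<n}\bar E^\gamma\{h(x_m,z_m;\alpha,\beta)|\mathcal G_m\}\ge n^{-\theta}R_i(n)\tag{4.1}$$
with $\bar P^\gamma$-probability at least $1-e^{-\ell_n}$.

<u>Lemma 4.1</u> Almost every realization of a probing control function is identifying.

<u>Proof</u> Fix $\delta>0$. Let $B_n$ be the set of histories for which some $\alpha,\beta\in A_n$ with $|\alpha-\beta|\ge\delta$ satisfy
$$H_n(\alpha,\beta)<\tfrac12n^{-\theta}R_{i(n,\alpha,\beta)}(n)-\ell_n.$$
This set does not depend on the true parameter. By (4.1) and Lemma 2.1, $\bar P^\gamma(B_n)\le2|A_n|^2e^{-\ell_n}$ for all $\gamma$ and all large $n$. By Fubini's theorem, almost every realization $\xi$ therefore satisfies
$$\sum_n\sum_{\gamma\in A_n}P^{\xi,\gamma}(B_n)<\infty.\tag{4.2}$$

Fix such a $\xi$ and any $\alpha_0\in A_0$. Choose $\gamma\in A_n$ within $1/n$ of $\alpha_0$. By A2, the probabilities of any history of $n$ steps under these two parameters differ by a factor of at most $e^K$. So (4.2) implies $\sum_nP^{\xi,\alpha_0}(B_n)<\infty$.

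Corollary 3.1 applies to the control law defined by $\xi$. Hence, under $P^{\xi,\alpha_0}$, eventually
$$H_n(\alpha,\beta)\ge\frac{n^{1/2-\theta}}{2\ln^8n}-\ell_n$$
for all $\alpha,\beta\in A_n$ at distance at least $\delta$. Suppose that $|\hat\alpha_n-\alpha_0|\ge2\delta$ for some large $n$. Moving both points to the net changes $H_n$ by at most $K$ and leaves them at distance at least $\delta$. The last display then contradicts Lemma 3.1. Thus eventually $|\hat\alpha_n-\alpha_0|<2\delta$.

Finally, let $\delta$ run through $1,\frac12,\frac13,\ldots$. ¤

Two more lemmas will be used to verify (4.1).

<u>Lemma 4.2</u> Suppose that $\Xi$ is built from independent random variables, and that one of them, $U$, enters $\Xi(\alpha,i)$ only for $(\alpha,i)$ in a nonrandom Borel set $Q$. On the event that $(\hat\alpha_k,x_k)\notin Q$ for all $k<m$, the conditional distribution of $U$, given $\mathcal G_m$ and the other variables, is its original distribution.

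<u>Proof</u> Generate the transitions from independent uniform seeds. Run a second copy of the chain with the same seeds and with $U$ replaced by a constant. The two histories agree up to and including the state at the first visit to $Q$. So the event in question, and the history up to $x_m$ on that event, are functions of the seeds and the other variables. These are independent of $U$. ¤

<u>Lemma 4.3</u> For each $i$ let $\lambda_i$ be a probability measure with support $Z(i)$. There are positive integers $J_n\uparrow\infty$ with the following property for all large $n$. If $|\alpha-\beta|\ge1/J_n$, then some $i\in S_n$ satisfies
$$\int h(i,(1-t)y+tu;\alpha,\beta)\,\lambda_i(du)\ge\frac1{\ln n}\quad\text{for all }y\in Z(i),\ t\in[1/J_n,1].\tag{4.3}$$

<u>Proof</u> Given $\alpha\ne\beta$, take the state $i$ supplied by A4. For $t>0$, the set $(1-t)y+tZ(i)$ has nonempty interior relative to $Z(i)$. So the integral is positive. It is also continuous in $(y,t,\alpha,\beta)$.

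By compactness, for each integer $J\ge1$ there are a finite set $F_J\subset S$ and $\eta_J>0$ with this property: every pair at distance at least $1/J$ has a state in $F_J$ at which the integral is at least $\eta_J$, for all $y$ and all $t\ge1/J$. Let $J_n$ be the largest $J\le n$ with $F_J\subset S_n$ and $\eta_J\ge1/\ln n$, and let $J_n=1$ if there is none. ¤

<u>Typical continuous control functions</u>

Since the sets $Z(i)$ are convex, so is the set of control functions. The notion of "almost every" in the next theorem is modeled on prevalence [14] and its version for convex sets [15].

<u>Theorem 4.1</u> Assume A1–A5.

(i) There is a probability measure $\mu$ on the continuous control functions with the following property. For every Borel control function $\xi$ and every $\varepsilon\in(0,1]$, the function $(1-\varepsilon)\xi+\varepsilon w$ is identifying for $\mu$-almost every $w$. In particular, the identifying functions are dense among the continuous control functions, for uniform convergence in $\alpha$ at each state.

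(ii) Suppose in addition that all $p(i,j;z,\alpha)$ are polynomials in $z$ of degree at most $\kappa$, where $\kappa\ge1$. Then, for any $0<\chi<1/(4\kappa)$, one can choose $\mu$ so that every $w(\cdot,i)$ is Hölder continuous with exponent $\chi$.

<u>Proof</u> We use a random series of tent functions, as in Lévy's construction of Brownian motion. Let $\varphi(x)=\prod_{k=1}^d\max(0,1-|x^k|)$. The translates $\varphi(x-v)$, $v\in\mathbb Z^d$, sum to 1, and at most $2^d$ of them are nonzero at any point. Two points at which the same translate is nonzero are less than $2\sqrt d$ apart.

Let $U_{k,v,i}$ be independent, and uniform on $Z(i)$ with respect to Lebesgue measure on its affine hull. For mesh sizes $\rho_k>0$ to be chosen, let $\mu$ be the distribution of
$$W(\alpha,i)=\sum_{k\ge1}2^{-k}\sum_{v\in\mathbb Z^d}\varphi(\alpha/\rho_k-v)\,U_{k,v,i}.$$
The series converges uniformly in $\alpha$, and its values lie in $Z(i)$. So $W$ is a continuous control function. By Lemma 4.1, it suffices to show that $\Xi=(1-\varepsilon)\xi+\varepsilon W$ is probing.

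Suppose that $x_m=i$ and $r_m\ge2\sqrt d\,\rho_k$. Choose $v$, as a function of $\hat\alpha_m$, with $\varphi(\hat\alpha_m/\rho_k-v)\ge2^{-d}$. No earlier control involved $U_{k,v,i}$. By Lemma 4.2, conditionally on $\mathcal G_m$ and the other coefficients,
$$z_m=(1-t)y+tU,\qquad t\ge\varepsilon2^{-k-d},\tag{4.4}$$
where $t\le1/2$ and $y\in Z(i)$ are fixed, and $U$ is uniform on $Z(i)$.

(i) Take $J_n$ from Lemma 4.3 for the uniform distributions. Choose $n_1<n_2<\cdots$ with $J_{n_k}\ge4^k$, and put
$$\rho_k=\frac1{2\sqrt d\,n_{k+1}^2}.$$
These choices do not involve $\xi$ or $\varepsilon$.

Let $n_k\le n<n_{k+1}$. Then (4.4) applies whenever $r_m\ge n^{-2}$, and for large $n$ it gives $t\ge4^{-k}\ge1/J_n$. Given $|\alpha-\beta|\ge\delta\ge1/J_n$, take the state $i$ of (4.3). Each time counted in $R_i(n)$ contributes at least $1/\ln n$ to the left side of (4.1). So (4.1) holds a.s. for large $n$, with $\theta=1/4$. Density follows on letting $\varepsilon\to0$.

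(ii) Put $\rho_k=2^{-k/\chi}$. For each $i$, with constants depending on $i$,
$$|W(\alpha,i)-W(\beta,i)|\le C\sum_k2^{-k}\min(1,2^{k/\chi}|\alpha-\beta|)\le C|\alpha-\beta|^\chi.$$

Fix $\delta>0$. By A4 and compactness, there is a finite set of edges such that each pair with $|\alpha-\beta|\ge\delta$ has an edge $(i,j)$ in this set for which
$$q(z)=p(i,j;z,\alpha)-p(i,j;z,\beta)$$
satisfies $\max_{Z(i)}|q|\ge c$. For large $n$, the states involved belong to $S_n$.

Put $q_t(u)=q((1-t)y+tu)$, so that $q(z)=q_t(y+(z-y)/t)$. All norms on the polynomials of degree at most $\kappa$ on the affine hull of $Z(i)$ are equivalent. Consequently
$$\max_{Z(i)}|q|^2\le Ct^{-2\kappa}E\,q_t(U)^2.$$
By (3.1), the mean of $h(i,z_m;\alpha,\beta)$ under (4.4) is therefore at least $ct^{2\kappa}$.

When $x_m=i$ and $r_m>0$, use the least $k\ge1$ with $2\sqrt d\,\rho_k\le\min(r_m,1/n)$. Then $t\ge c\min(r_m,1/n)^\chi$. Since $2\kappa\chi\le1$,
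$$\bar E^\gamma\{h(i,z_m;\alpha,\beta)|\mathcal G_m\}\ge c\min(r_m,1/n)^{2\kappa\chi}\ge c\,n^{-2\kappa\chi}\min(nr_m,1).$$
This gives (4.1) for any $\theta$ with $2\kappa\chi<\theta<1/2$. ¤

<u>Exactly optimal control functions</u>

The perturbation in Theorem 4.1 does not vanish at $\alpha_0$, so it may raise the cost. If continuity is given up, the perturbation can be made to vanish along the trajectory, outside a set of times of density zero.

<u>Theorem 4.2</u> Assume A1–A5, and let $\xi$ be any control function. There is an identifying control function $\xi'$ with the following property. For each $\varepsilon>0$, all but finitely many $\alpha\in A$ satisfy
$$|\xi'(\alpha,i)-\xi(\alpha,i)|\le\varepsilon\operatorname{diam}Z(i)\quad\text{for all }i.\tag{4.5}$$
In particular, $\xi'$ differs from $\xi$ at only countably many parameter values.

<u>Proof</u> Let $\lambda_i$ be a purely atomic probability measure whose atoms are dense in $Z(i)$, and take $J_n$ from Lemma 4.3. Choose finite sets $Z_n(i)\subset Z(i)$, increasing in $n$, with
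$$\lambda_i(Z_n(i))\ge1-\frac{e^{-\ell_n}}{2n}.$$
For each $i$, the family $\{p(i,\cdot\,;z,\alpha)\}$ is compact for $\|\cdot\|_1$, and hence tight. By induction on the number of steps, there are increasing finite sets $S_n'\subset S$ such that $x_0,\ldots,x_n\in S_n'$ with probability at least $1-\frac12e^{-\ell_n}$, whatever the controls and the parameter.

Call a history $(x_0,z_0,\ldots,x_m)$ *$n$-admissible* if $m\le n$, its states lie in $S_n'$, and each of its controls has the form
$$z_k=(1-1/J)\,\xi(\hat\alpha_k,x_k)+u/J$$
for some integer $1\le J\le J_n$ and some $u\in Z_n(x_k)$. There are finitely many such histories. Let $D_n$ be the set of their MLEs. The sets $D_n$ are finite, increasing and nonrandom.

For $\alpha\in D=\bigcup D_n$, put $t(\alpha)=1/J_k$, where $k$ is the least index with $\alpha\in D_k$. Take independent variables $U_{\alpha,i}$ with distributions $\lambda_i$, and set
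$$\Xi(\alpha,i)=(1-t(\alpha))\,\xi(\alpha,i)+t(\alpha)\,U_{\alpha,i}\qquad(\alpha\in D).$$
Off $D$, put $\Xi=\xi$. Every realization satisfies (4.5), because $t\le1/J_k$ on $D\setminus D_k$. By Lemma 4.1, it remains to show that $\Xi$ is probing.

At most $n$ of the variables $U_{\alpha,i}$ are used before time $n$. By Lemma 4.2, each has conditional distribution $\lambda_i$ at its first use. Hence, with $\bar P^\gamma$-probability at least $1-e^{-\ell_n}$, all of them fall in their sets $Z_n(i)$, and all states up to time $n$ lie in $S_n'$.

On this event the history is $n$-admissible at every time $m\le n$. Indeed, admissibility at a time $m<n$ gives $\hat\alpha_m\in D_n$. Then $t(\hat\alpha_m)=1/J$ with $J\le J_n$, so $z_m$ has the required form.

Now let $n$ be large, let $|\alpha-\beta|\ge\delta\ge1/J_n$, and take the state $i$ of (4.3). If $x_m=i$, $r_m>0$ and $\hat\alpha_m\in D_n$, then $U_{\hat\alpha_m,i}$ has not been used, and $t(\hat\alpha_m)\ge1/J_n$. By Lemmas 4.2 and 4.3, time $m$ contributes at least $1/\ln n$ to the left side of (4.1). So (4.1) holds with $\theta=1/4$ on the event above. ¤

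Let $\mathsf c(i,j,z)$ be a bounded cost, continuous in $z$. We add a form of the uniform recurrence assumption of [3]. It follows from A1 when $S$ is finite.

<u>A6</u> There is $M<\infty$ such that, for every stationary law and every parameter, the mean time to reach state 1 from any state is at most $M$.

Let $\pi_{\zeta,\alpha}$ and $V(\zeta,\alpha)$ be the invariant distribution and the average cost of the stationary law $\zeta$ under the parameter $\alpha$.

We use the average cost optimality equation [17]. Under A1 and A6, for each $\alpha_0$ there are a constant $g$ and a bounded function $f$ such that
$$\Gamma(i,z)=\sum_jp(i,j;z,\alpha_0)\,[\mathsf c(i,j,z)+f(j)]-f(i)-g$$
satisfies $\min_z\Gamma(i,z)=0$ for every $i$. Moreover $g=\min_\zeta V(\zeta,\alpha_0)$. The function $\Gamma$ is bounded, and continuous in $z$. Its use to measure the loss of an adaptive law is due to Mandl [1].

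<u>Theorem 4.3</u> Assume A1–A6. For each $\alpha$ let $\xi(\alpha,\cdot)$ be any minimizer of $V(\cdot,\alpha)$, and let $\xi'$ be given by Theorem 4.2. Then, for every $\alpha_0\in A_0$, the law $z_n=\xi'(\hat\alpha_n,x_n)$ satisfies
$$\hat\alpha_n\to\alpha_0\quad\text{and}\quad\frac1n\sum_{m<n}\mathsf c(x_m,x_{m+1},z_m)\to\min_\zeta V(\zeta,\alpha_0)\quad\text{a.s.}$$

<u>Proof</u> The first assertion holds because $\xi'$ is identifying. The variables
$$\mathsf c(x_m,x_{m+1},z_m)+f(x_{m+1})-f(x_m)-g-\Gamma(x_m,z_m)$$
are bounded martingale differences. So it suffices to prove that $\frac1n\sum_{m<n}\Gamma(x_m,z_m)\to0$. By A3, it is enough to do this for the visits to each fixed state $i$.

By A2, $\|p(k,\cdot\,;z,\alpha)-p(k,\cdot\,;z,\alpha_0)\|_1\le C|\alpha-\alpha_0|$, uniformly in $k$ and $z$. Averaging the definition of $\Gamma$ with respect to $\pi_{\zeta,\alpha}$ therefore gives
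$$\Big|V(\zeta,\alpha)-g-\sum_k\pi_{\zeta,\alpha}(k)\Gamma(k,\zeta(k))\Big|\le C|\alpha-\alpha_0|.$$
Apply this to $\xi(\alpha,\cdot)$ and to a stationary law on which $\Gamma$ vanishes. Since the former is optimal for $\alpha$,
$$\sum_k\pi_{\xi(\alpha,\cdot),\alpha}(k)\,\Gamma(k,\xi(\alpha,k))\le2C|\alpha-\alpha_0|.$$
By A6, $\pi_{\zeta,\alpha}(1)\ge1/(M+1)$. Following a path from 1 to $i$ shows that $\pi_{\zeta,\alpha}(i)$ is bounded away from zero, uniformly in $\zeta$ and $\alpha$. Since $\Gamma\ge0$ and $\hat\alpha_m\to\alpha_0$, we conclude that
$$\Gamma(i,\xi(\hat\alpha_m,i))\to0.$$

Fix $\varepsilon>0$. By Theorem 3.1, the visits to $i$ at which $\hat\alpha_m$ belongs to the finite exceptional set of (4.5) have density zero. At all other visits to $i$,
$$|z_m-\xi(\hat\alpha_m,i)|\le\varepsilon\operatorname{diam}Z(i).$$
Since $\Gamma(i,\cdot)$ is uniformly continuous and $\varepsilon$ is arbitrary, the result follows. ¤

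## 5. IRREGULAR PARAMETER SETS

Both examples use one fact about fair coin tosses. If $Y_k$ is the excess of heads over tails after $k$ tosses, then the log-likelihood ratio, maximized over success probabilities in a neighborhood of $1/2$, is $(1+o(1))Y_k^2/(2k)$. By the law of the iterated logarithm this is a.s. unbounded, and it remains so if finitely many tosses are discarded.

The first example shows that A5 cannot be deleted from the theorems of Section 4. In particular, they do not hold in the full generality of the randomized result [3, Theorem 4.3].

<u>Example 5.1</u> Take two states, with state 2 always followed by state 1. Let $Z(1)=[0,1]$ and
$$p(1,2;z,(a,b))=\tfrac12+\tfrac1{10}(a+bz),\qquad A=\{(0,0)\}\cup\big([-2,2]\times\{1\}\big).$$
Then A1–A4 and A6 hold. Let $\alpha_0=(0,0)$, so that the transitions from state 1 are fair coin tosses, and let $\xi$ be any control function.

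Suppose that $\hat\alpha_n\to\alpha_0$. Since $\alpha_0$ is isolated, $\hat\alpha_n=\alpha_0$ from some time on. The control at state 1 is then constant. At this control, the segment $[-2,2]\times\{1\}$ supplies every success probability in $[0.4,0.6]$. So the maximum of $L_n$ over the segment is unbounded, while $L_n(\alpha_0)=0$. This is a contradiction. Thus $P\{\hat\alpha_n\to\alpha_0\}=0$ for every $\xi$.

The second example shows that, for a general compact $A$, equation (1.1) can fail when $\tilde\alpha\ne\alpha^*$. So Theorem 4.2 of the memorandum [3] is not valid as stated. Nothing above depends on that theorem. That the MLE can diverge was already shown by Kumar [5].

<u>Example 5.2</u> Take two states and three controls, indexed by the integers modulo 3. Let $p(i,1;k,\alpha)=\frac12+\alpha^k$ and $\alpha_0=0$. Let $A$ consist of $0$ and the three disjoint segments
$$I_k=\{\alpha\in\mathbb R^3:\ \alpha^k=0,\ \alpha^{k+1}=\tfrac13,\ |\alpha^{k-1}|\le\tfrac14\}.$$
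Put $\xi=k$ on $I_k$, and define $\xi$ arbitrarily at $0$. This function is continuous, and the hypotheses of [3, Theorem 4.2] hold.

We have $L_{n+1}(\hat\alpha_n)=L_n(\hat\alpha_n)$, so $\max_AL_n$ is nondecreasing. It is positive at $n=1$. Hence $\hat\alpha_n\ne0$ for $n\ge1$.

If only control $k$ were used from some time on, then $\max_{I_k}L_n$ would become constant while $\max_{I_{k+1}}L_n$ would be unbounded. This is impossible. If exactly two controls $k,k+1$ were used infinitely often, then $\max_{I_k}L_n\to-\infty$. Control $k$ would then be used only finitely often, which is also impossible. So a.s. each segment contains a limit point of the MLE.

By compactness there is a frequent pair $(i,\alpha^*)$, say with $\alpha^*\in I_k$. For a limit point $\tilde\alpha\in I_{k-1}$, the two sides of (1.1) give state 1 the probabilities $5/6$ and $1/2$.

## 6. DISCUSSION

The results come from comparing two rates. By Lemma 3.1, the MLE can withstand only a polylogarithmic amount of evidence against it. By Corollary 3.1, it visits at least $n^{1/2-o(1)}$ separated points. A sufficiently irregular control function turns these visits into different experiments, and their combined evidence exceeds what any estimate far from $\alpha_0$ can withstand.

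The identifying functions constructed here are not smooth. The negative result of [13], for a related model, suggests that some irregularity is needed for a statement as general as Theorem 4.1. We do not know the largest Hölder exponent for which part (ii) holds, and we do not claim that $1/(4\kappa)$ is sharp.

Theorems 4.2 and 4.3 are existence results. The function $\xi'$ depends on the exact values taken by the MLE, and hence on the initial state and the rule for breaking ties. No robustness to rounding and no rate of convergence are asserted. What they establish is that, under A1–A6, a deterministic time-invariant function of the ordinary MLE and the state suffices for both identification and exact optimality throughout $A_0$.

REFERENCES

[1] P. Mandl, "Estimation and control in Markov chains," Adv. Appl. Prob. 6, 40–60, 1974.

[2] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," IEEE Trans. Auto. Contr. 24, 953–957, 1979.

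[3] V. Borkar and P. Varaiya, "Identification and adaptive control of Markov chains," Memorandum UCB/ERL M79/69, Univ. of California, Berkeley, 1979. Journal version: SIAM J. Control Optim. 20, 470–489, 1982. All statements and numbers cited here refer to the memorandum.

[4] B. Sagalovsky, "Adaptive control and parameter estimation in Markov chains: a linear case," IEEE Trans. Auto. Contr. 27, 414–419, 1982.

[5] P. R. Kumar, "Adaptive control with a compact parameter set," SIAM J. Control Optim. 20, 9–13, 1982.

[6] B. Doshi and S. E. Shreve, "Strong consistency of a modified maximum likelihood estimator for controlled Markov chains," J. Appl. Prob. 17, 726–734, 1980.

[7] T. E. Duncan, B. Pasik-Duncan and L. Stettner, "Discretized maximum likelihood and almost optimal adaptive control of ergodic Markov models," SIAM J. Control Optim. 36, 422–446, 1998.

[8] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," IEEE Trans. Auto. Contr. 27, 137–146, 1982.

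[9] V. S. Borkar, "The Kumar–Becker–Lin scheme revisited," J. Optim. Theory Appl. 66, 289–309, 1990.

[10] A. Slivkins, Y. Xu and S. Zuo, "Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure," arXiv:2503.04010, 2025.

[11] V. S. Karajgikar, J. S. Borrero and C. Vogiatzis, "Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback," arXiv:2612.30808, 2026.

[12] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," Oper. Res. 66, 1136–1167, 2018.

[13] T. Kaji, M. Kandori and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026, 2026.

[14] B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," Bull. Amer. Math. Soc. 27, 217–238, 1992.

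[15] R. M. Anderson and W. R. Zame, "Genericity with infinitely many parameters," Advances in Theoretical Economics 1, 2001.

[16] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," Ann. Statist. 23, 1779–1801, 1995.

[17] A. Federgruen and H. C. Tijms, "The optimality equation in average cost denumerable state semi-Markov decision problems, recurrency conditions and algorithms," J. Appl. Prob. 15, 356–373, 1978.
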